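# Curvature of the Central Trajectory on Smooth Convex Bodies

Claude

*Autonomous unpublished manuscript*

## — The Exponent 3/4 for the Entropic Barrier and Almost Every Objective —

**Abstract**

Ohara and Tsuchiya expressed the iteration count of a path-following algorithm by an integral of embedding curvature. They proved that this integral is bounded for linear programs, whereas on general convex sets it can grow like $\log(1/\epsilon)$ at accuracy $\epsilon$. We ask how fast it grows for a typical objective. We consider the entropic barrier of a convex body in $\mathbf R^n$ which lies in a ball of radius $R$ and is a union of balls of radius $r$. For a uniformly random objective, the scale-invariant integral of the *squared* curvature over the whole trajectory has expectation at most $n^{O(1)}\log(2R/r)$. Consequently, the curvature integral is $o(\log^{3/4}(1/\epsilon))$ for almost every objective. Planar examples show that the exponent $3/4$ and the factor $\log(R/r)$ are optimal, and that $C^{1,1}$ smoothness cannot be replaced by $C^{1,\gamma}$ smoothness for any $\gamma<1$.

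**Key words:** interior-point methods, information geometry, embedding curvature, entropic barrier, divergence, stochastic localization

## 1 Introduction

### 1.1 Setting and background

Let $K\subset\mathbf R^n$, $n\ge2$, be a convex body, and consider the problem
$$\max\ \langle c,x\rangle\quad\text{s.t. } x\in K .$$
Given a $p$-self-concordant barrier $\psi$ on $K$ [15], the central trajectory consists of the minimizers $x(t)$ of $\psi(x)-t\langle c,x\rangle$. The point $x(t)$ is $(p/t)$-optimal.

Ohara and Tsuchiya [17] studied a predictor-corrector algorithm which follows the trajectory in a neighborhood of width $\beta$. They showed that, as $\beta\to0$, the number of iterations between $t_1$ and $t_2$ behaves like $\mathcal I(t_1,t_2)/\sqrt\beta$, where
$$\mathcal I(t_1,t_2)=\frac1{\sqrt2}\int_{t_1}^{t_2}\|H(t)\|^{1/2}dt$$
and $H(t)$ is an embedding curvature in the sense of information geometry. They proved $\mathcal I(t_1,t_2)\le\sqrt p\log(t_2/t_1)$ for every $p$-normal barrier. For linear programs with the logarithmic barrier, they bounded $\mathcal I(0,\infty)$ by a polynomial in the dimension times the logarithm of a condition number.

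We ask what remains of the latter theorem when $K$ is not a polyhedron and $c$ is typical. The question needs a barrier determined by $K$. We take the entropic barrier [5, 6], whose geometry is the Fisher geometry of the exponential family on $K$. Its central trajectory is also the mean trajectory of simulated annealing [1].

**[Curvature integrals]**

The primal-dual curvature integral was introduced by Sonnevend, Stoer and Zhao [19]. The bound for linear programs in [17] rests on the work of Monteiro and Tsuchiya [14]; see [7] for later progress on the related iteration bounds. Kakihara, Ohara and Tsuchiya [12] treated symmetric cones. Dedieu, Malajovich and Shub [8] bounded an average of the Euclidean total curvature for linear programs. Worst-case iteration lower bounds valid for all self-concordant barriers are given in [3].

**[Generic problems]**

Generic semidefinite programs are nondegenerate [2], and generic semialgebraic convex programs have a smooth active manifold [4]. Superlinear convergence beyond symmetric cones is proved in [16] under hypotheses on the barrier and the solution. We assume no algebraic structure, and the curvature of $\partial K$ may oscillate on every scale near every point.

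**[Tools from analysis and probability]**

Our model is the classical principle that the deviations of a function from polynomials are square summable over scales at almost every point of differentiability [9, 20]. We do not use these theorems, because we need polynomial dependence on $n$ and logarithmic dependence on $R/r$. We use Talagrand's inequality [21] and a discrete variant of Eldan's stochastic localization [11], in its Bayesian interpretation [10]. The examples are built from Riesz products [22].

### 1.2 Outline and main results

We call $K$ *$(r,R)$-smooth* if it lies in a ball of radius $R$ and is a union of closed balls of radius $r>0$. Every convex body with $C^{1,1}$ boundary has this property for some $r,R$. Strict convexity is not required. Define the *energy* of the trajectory by
$$\mathcal E(c)=\int_0^\infty t^3\|H(t)\|^2dt .$$

Section 2 is preliminary. Section 3 bounds the curvature by log-determinant divergences between averaged Hessians of the support function. In Section 4 we prove that, for the entropic barrier of an $(r,R)$-smooth body and $c$ uniform on the unit sphere,
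$$\mathbb E\,\mathcal E(c)\le n^{O(1)}\log(2R/r).$$
It follows that
$$\mathcal I(1,T)=o\big((\log T)^{3/4}\big)\quad\text{for almost every }c .$$
For fixed $K$ and $\beta$, it also follows that the predictor-corrector algorithm with exact centering takes $O(\log T/\log\log T)$ iterations in expectation.

In Section 5 we construct an $(r,R)$-smooth planar body on which $\mathcal I(1,T)$ is at least of order $(\log T)^{3/4}/(\log\log T)^{1/2}$ for almost every $c$. Thus the total curvature of [17] can be infinite almost surely, although the energy is finite.

Throughout, $C$ denotes a positive absolute constant which may change from line to line. We put $m=n-1$, and $G$ is a standard Gaussian vector in $\mathbf R^m$.

## 2 Entropic Barrier and Embedding Curvature

**[Entropic barrier]**

The *potential* of $K$ is
$$\phi(\theta)=\log\int_Ke^{\langle\theta,x\rangle}dx .$$
Its convex conjugate $\psi$ is an $n$-self-concordant barrier, $\phi$ is self-concordant, and $x(t)=\nabla\phi(tc)$ [5, 6].

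Let $h_K$ be the support function of $K$. If $X$ has density proportional to $e^{\langle\theta,x\rangle}$ on $K$, then
$$\mathbb E\,[h_K(\theta)-\langle\theta,X\rangle]\le n. \tag{1}$$
To see this, put the origin at a maximizer. For $\lambda<1$ we have $\lambda K\subset K$, so $\phi(\lambda\theta)+n\log\lambda\le\phi(\theta)$. Now differentiate at $\lambda=1$. The same argument applies to the unbounded convex sets used below.

**[Embedding curvature]**

By Lemma 5.4 and equation (34) of [17], the embedding curvature is the second derivative of the homogenized trajectory $tx(t)$. Here $K$ plays the role of the dual feasible region of [17]. Hence
$$\|H(t)\|=t^{-1}\big\|(tx(t))''\big\|_{x(t)}, \tag{2}$$
where $\|\cdot\|_x$ is the norm given by $\nabla^2\psi(x)$. This expression involves only the barrier on $K$, and we take it as the definition. A constant multiple of $\psi$ extends to a normal barrier on the cone over $K$ [15, Proposition 5.1.4], so our setting agrees with the conic one up to constant rescalings.

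Define
$$\sigma(\theta)=\theta^\top\nabla^2\phi(\theta)\theta,\qquad \kappa(\theta)^2=\nabla\sigma(\theta)^\top\nabla^2\phi(\theta)^{-1}\nabla\sigma(\theta).$$
Since $\nabla\sigma(tc)=t^2\ddot x+2t\dot x$, we have $\kappa(tc)=t^2\|H(t)\|$. Therefore
$$\mathcal I(t_1,t_2)=\frac1{\sqrt2}\int_{t_1}^{t_2}\kappa(tc)^{1/2}\frac{dt}t,\qquad \mathcal E(c)=\int_0^\infty\kappa(tc)^2\frac{dt}t. \tag{3}$$
The function $\kappa$ is invariant under affine changes of the coordinate $x$, and $\mathcal E(c)$ depends only on the direction of $c$. Self-concordance and $\sigma\le n$ give
$$\kappa\le2\sigma+2\sqrt\sigma\le4n. \tag{4}$$

**[Divergence]**

For positive definite $m\times m$ matrices, let
$$D(M,A)=\operatorname{tr}(A^{-1}M)-m-\log\det(A^{-1}M).$$
This is the sum of $x-1-\log x$ over the eigenvalues $x$ of $A^{-1}M$. In particular,
$$\|M-I\|\le C\big(D(M,I)^{1/2}+D(M,I)\big). \tag{5}$$

## 3 Main Idea and a Local Estimate

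The curvature vanishes identically for a paraboloid. We compare $K$ with a paraboloid and split the difference of the potentials into an explicit linear term and a smaller remainder.

### 3.1 A two-sided Laplace formula

Write $P_\tau v(w)=\mathbb E\,v(w+\sqrt\tau G)$. A convex function $v:\mathbf R^m\to\mathbf R$ is *admissible* if it has at most quadratic growth and $\nabla^2P_\tau v\succ0$ for all $\tau>0$. Let $v^*$ be its conjugate, and let
$$K_v=\{(x,z)\in\mathbf R^m\times\mathbf R\mid z\le-v^*(x)\}.$$
The support function of $K_v$ at $(w,1)$ is $v(w)$. For $s>0$, its potential is
$$\phi_v(sw,s)=F(w,s)-\log s,\qquad F(w,s)=\log\int e^{s(\langle w,x\rangle-v^*(x))}dx .$$

**Lemma 3.1** *Let $v$ be admissible, and let*
$$U(w,s)=sP_{1/s}v(w)-\frac m2+\frac m2\log\frac{2\pi}s .$$
*For $0<\delta<1/s$,*
$$0\le U(w,s)-F(w,s)\le-\frac m2\log(1-s\delta)+\mathbb E\,D\Big(\nabla^2P_\delta v\big(w+\sqrt{1/s-\delta}\,G\big),I\Big).$$

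**Proof.** Let $S$ denote differential entropy. The Gibbs variational principle states that
$$F(w,s)\ge s\,\mathbb E[\langle w,X\rangle-v^*(X)]+S(X), \tag{6}$$
with equality when the density of $X$ is proportional to the integrand defining $F$. Let $W\sim N(0,I/s)$.

First take the $X$ which gives equality. Talagrand's inequality [21] provides a coupling with $\frac s2\mathbb E|X-W|^2\le\mathrm{KL}(X\|W)$. Expanding both sides, we get
$$S(X)-s\,\mathbb E\langle W,X\rangle\le-\frac m2+\frac m2\log\frac{2\pi}s .$$
Since $\langle w,X\rangle-v^*(X)\le v(w+W)-\langle W,X\rangle$, we obtain $F\le U$. This half of the lemma is a form of the functional Urysohn inequality [13, 18].

For the other half, we may assume that the expected divergence is finite. Write $W=W_1+W_2$, with independent Gaussian summands of covariances $(1/s-\delta)I$ and $\delta I$. Take
$$X=\nabla P_\delta v(w+W_1)=\mathbb E[\nabla v(w+W)\mid W_1],\qquad N=\nabla^2P_\delta v(w+W_1).$$
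Jensen's inequality for $v^*$, Fenchel's equality and Gaussian integration by parts give
$$s\,\mathbb E[\langle w,X\rangle-v^*(X)]\ge s\,\mathbb E[v(w+W)-\langle W,\nabla v(w+W)\rangle]=sP_{1/s}v(w)-\mathbb E\operatorname{tr}N .$$
The map $\nabla P_\delta v$ is injective, so
$$S(X)=\frac m2\log\big(2\pi e(1/s-\delta)\big)+\mathbb E\log\det N .$$
Substitution in (6) completes the proof. ∎

### 3.2 Curvature and divergence

Let $\omega=N(0,(1+1/n)I)$ and $\delta_l=2^{-l}/(4n)$. Put
$$a(v)=\sum_{l\ge0}2^{-l/2}\int D(\nabla^2P_{\delta_l}v,I)\,d\omega,\qquad \mathcal U=\Big\{(w,s)\ \Big|\ |w|\le\frac1{4n},\ |s-1|\le\frac1{4n}\Big\}.$$

**Lemma 3.2** *Let $v$ be admissible, and let $\phi$ be the potential of a convex body. Suppose that $|\phi(sw,s)-\phi_v(sw,s)|\le\eta$ on $\mathcal U$. Let $\varepsilon>0$ satisfy $\varepsilon\ge a(v)+\eta^{3/2}$.*

1. *We have $\kappa(0,1)^2\le n^C\varepsilon$.*
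2. *If $n=2$ and $\varepsilon\le1/C$, then, with $f=(P_1v)''$,*
$$\kappa(0,1)\ge\frac1C\Big(|f'''(0)|+\big|f''(0)+\tfrac12f''''(0)\big|\Big)-C\varepsilon^{7/12}.$$

**Proof.** By (4), we may assume $\varepsilon\le n^{-C_0}$ for a large absolute constant $C_0$. Let $g=v-|w|^2/2$. Subtracting an affine function from $v$ translates $K_v$, and we translate the body by the same vector. We may thus assume $P_1g(0)=0$ and $\nabla P_1g(0)=0$. Write
$$\phi(sw,s)=Q+L+\Xi,\qquad Q=\frac{s|w|^2}2+\frac m2\log\frac{2\pi}s-\log s,\qquad L=sP_{1/s}g(w).$$
Then $Q+L=U-\log s$. We make four observations.

**(a)** *For $(w,s)\in\mathcal U$ and $\tau=1/s-\delta_l$, the density of $N(w,\tau I)$ is at most $C$ times that of $\omega$. Its derivatives in $(w,\tau)$ of order at most 24 are bounded by $n^C$ times the density of $\omega$.*

Completing the square shows that, for $\tau<\tau_1$, the supremum of the density ratio of $N(w,\tau I)$ to $N(0,\tau_1I)$ is
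$$(\tau_1/\tau)^{m/2}\exp\frac{|w|^2}{2(\tau_1-\tau)}.$$
This is at most $C$ when $\tau_1=1+1/n$ and $|\tau-1|\le1/(2n)$. Our $\tau$ lies in $[1-1/(2n),1+1/(3n)]$.

Differentiation multiplies the density at $x$ by a factor of modulus at most $n^C(1+|x-w|)^{48}\le n^Ce^{|x-w|^2/(100n)}$. The exponential is absorbed by increasing $\tau$ to a value below $1+1/(2n)$.

**(b)** *On $\mathcal U$ we have $|\Xi|\le C\varepsilon^{2/3}$.*

Lemma 3.1 and (a) give $|\Xi|\le\eta+C2^{-l}+C2^{l/2}\varepsilon$ for every $l\ge0$. Choose $2^{-l}$ within a factor 2 of $\varepsilon^{2/3}$.

**(c)** *On $\mathcal U$, the function $L$ and its derivatives of order at most 24 are bounded by $n^C\sqrt\varepsilon$.*

We have $\nabla^2P_\tau g=P_{\tau-\delta_0}(\nabla^2P_{\delta_0}v-I)$, and (5) gives $\int\|\nabla^2P_{\delta_0}v-I\|\,d\omega\le C\sqrt\varepsilon$. So (a) bounds $\nabla^2P_\tau g$ and its derivatives. The heat equation $\partial_\tau P_\tau g=\frac12\operatorname{tr}\nabla^2P_\tau g$ bounds the derivatives involving $\tau$. The value and the $w$-gradient are then bounded by integration from $(0,1)$, where they vanish.

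**(d)** *The derivatives of $\Xi$ of order at most 3 at $(0,1)$ are bounded by $n^C\varepsilon^{7/12}$.*

Let $Z(\theta)=e^{\phi(\theta)-\phi(0,1)}$. By (b) and (c), $1/C\le Z\le C$ on the ball of radius $1/(5n)$ about $(0,1)$. As a Laplace transform, $Z$ is entire and satisfies $|Z(\theta)|\le Z(\operatorname{Re}\theta)$. Cauchy's estimates bound the derivatives of $Z$, and hence of $\phi$, of orders 1 to 24 by $n^C$ on the ball of half that radius. The same bound follows for $\Xi$ within distance $1/(20n)$ of $(0,1)$.

Apply Taylor's formula on lines through $(0,1)$, the equivalence of norms on univariate polynomials of degree 23, and polarization. For $h\le1/(20n)$ and $j\le3$, this gives
$$\|\nabla^j\Xi(0,1)\|\le C\big(h^{-j}\varepsilon^{2/3}+h^{24-j}n^C\big).$$
Taking $h=\varepsilon^{1/36}/(20n)$ proves (d).

Now (c) and (d) give $\nabla^2\phi(0,1)=\operatorname{diag}(I,\frac m2+1)+O(n^C\sqrt\varepsilon)$. Moreover,
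$$\sigma(sw,s)=s^2\partial_s^2[\phi(sw,s)]=\frac m2+1+s^2\partial_s^2(L+\Xi).$$
The Jacobian matrix of $(w,s)\mapsto(sw,s)$ at $(0,1)$ is the identity, so statement 1 follows.

If $m=1$, the heat equation gives $s^2\partial_s^2L=(P_{1/s}v)''''/(4s)$. The gradient of this function at $(0,1)$ is
$$\tfrac14\big(f'''(0),\ -f''(0)-\tfrac12f''''(0)\big).$$
Together with (d), this proves statement 2. ∎

**[Rescaling]**

To use the lemma at a point $\theta=(ty,t)$ with an admissible function $u$, choose a matrix $A\succ0$ and put
$$\Gamma=(tA)^{-1},\qquad v(w)=t\,u(y+\Gamma^{1/2}w). \tag{7}$$
The linear map $\Lambda(\theta',s)=t(sy+\Gamma^{1/2}\theta',s)$ satisfies $K_v=\Lambda^\top K_u$. Applied to $v$ and the body $\Lambda^\top K$, Lemma 3.2 estimates $\kappa(ty,t)$ for $K$. Here $\eta$ is a bound for $|\phi-\phi_u|$ at the points $ts(y+\Gamma^{1/2}w,1)$ with $(w,s)\in\mathcal U$.

## 4 Energy Bound and Iteration-Complexity

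**Theorem 4.1** *Let $K\subset\mathbf R^n$ be $(r,R)$-smooth, and let $c$ be uniform on the unit sphere. For the entropic barrier,*
$$\mathbb E\int_0^\infty t^3\|H(t)\|^2dt\le n^C\log\frac{2R}r .$$

The theorem follows from Lemmas 4.2 and 4.3. We may assume that $R=1$ and that $K$ lies in the unit ball. Let $u(y)=h_K(y,1)$, so that $K_u=K-\mathbf R_+e_n$. The function $u$ is 1-Lipschitz.

Since $K$ is the Minkowski sum of a convex set and a ball of radius $r$, the function $u-r\sqrt{1+|y|^2}$ is convex. Thus, in the sense of distributions,
$$\nabla^2u\succeq r(1+|y|^2)^{-3/2}I. \tag{8}$$
In particular, $u$ is admissible. Define the averaged Hessian
$$M(Y,\Sigma)=\nabla_Y^2\,\mathbb E\,u(Y+\Sigma^{1/2}G).$$

**Lemma 4.2** *Let $|y|\le1/2$, $A\succ0$ and $\Gamma=(tA)^{-1}\preceq I$. Then*
$$\kappa(ty,t)^2\le n^C\Big[\min\Big(1,\frac1{rt}\Big)+\sum_{l\ge0}2^{-l/2}\int D\big(M(y+\Gamma^{1/2}w,\delta_l\Gamma),A\big)\,\omega(dw)\Big].$$

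**Proof.** By (4), we may assume $t\ge10n/r$. The sum equals $a(v)$ for the function $v$ in (7), so it remains to bound $\eta$.

Let $x\in K_u\setminus K$, and let $x_0$ be the lowest point of $K$ on the vertical line through $x$. Then $x$ lies below $x_0$. The point $x_0$ belongs to a ball $B(x_1,r)\subset K$, and it lies in the lower half of this ball. For $c'=(y',1)$ with $|y'|\le3/4$, we therefore have
$$\langle c',x\rangle\le\langle c',x_1\rangle+r|y'|\le u(y')-r|c'|+r|y'|\le u(y')-r/4 .$$
By (1) and Markov's inequality, the distribution on $K_u$ with parameter $tsc'$, $s\ge7/8$, gives mass at most $5n/(rt)\le1/2$ to $K_u\setminus K$. We can thus take $\eta=10n/(rt)\le1$ in Lemma 3.2. ∎

The matrix $A$ must follow the local shape of $K$, which changes with the scale. We choose it by observing a random $y$ with increasing precision.

**[Observation process]**

Let $y\sim N(0,I/(8n))$, and let $G_0,G_1,\dots$ be standard Gaussian vectors, independent of each other and of $y$. Start from $Y_0=0$ and $J_0=8nI$, and define
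$$\Sigma_k=J_k^{-1},\qquad M_k=M(Y_k,\Sigma_k),\qquad J_{k+1}=2J_k+2\cdot4^kM_k,$$
$$J_{k+1}Y_{k+1}=J_kY_k+(J_{k+1}-J_k)y+(J_{k+1}-J_k)^{1/2}G_k .$$
Let $\mathcal F_k$ be generated by $Y_0,\dots,Y_k$. The matrix $J_{k+1}$ is $\mathcal F_k$-measurable. By Bayes' formula, conditionally on $\mathcal F_k$,
$$y\sim N(Y_k,\Sigma_k),\qquad Y_{k+1}\sim N(Y_k,\Sigma_k-\Sigma_{k+1}).$$
Hence $M_k$ is a martingale. Put $D_k=D(M_{k+1},M_k)$ and $B_k=4^{-k}J_k$, so that $B_{k+1}=(B_k+M_k)/2$. We call $k$ *good* if $B_k/4\preceq M_k\preceq4B_k$, and *bad* otherwise.

For $0\prec\Sigma'\preceq\Sigma$ and $Y'\sim N(Y,\Sigma-\Sigma')$, we have $\mathbb E\,M(Y',\Sigma')=M(Y,\Sigma)$. Define
$$\Delta(Y,\Sigma;\Sigma')=\mathbb E\,D\big(M(Y',\Sigma'),M(Y,\Sigma)\big)=\log\det M(Y,\Sigma)-\mathbb E\log\det M(Y',\Sigma').$$
For $0\prec\Sigma''\preceq\Sigma'$, the second expression gives
$$\Delta(Y,\Sigma;\Sigma'')=\Delta(Y,\Sigma;\Sigma')+\mathbb E\,\Delta(Y',\Sigma';\Sigma''). \tag{9}$$
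In particular, $\Delta$ does not decrease when its last argument decreases.

**Lemma 4.3** *The following hold.*

1. $\sum_k\mathbb E D_k\le Cn\log(n/r)$.
2. *The expected number of bad indices is at most $Cn\log(n/r)$.*
3. $\Delta(Y_k,\Sigma_k;2^{-j}\Sigma_k)\le\sum_{i=0}^{j-1}\mathbb E[D_{k+i}\mid\mathcal F_k]$ *for all $j,k\ge0$.*
4. *Let $z_k=(y-Y_k)^\top J_k(y-Y_k)$. If $|y|\le1/2$, then $\mathbb P(z_k\le4n\mid y)\ge1/2$.*

**Proof.** 1. By the martingale property,
$$\sum_{k<N}\mathbb ED_k=\log\det M_0-\mathbb E\log\det M_N .$$
Integration by parts and the Lipschitz bound give $\|M_0\|\le\sqrt{8n}$. By (8),
$$M_N\succeq r\,\mathbb E[(1+|y|^2)^{-3/2}\mid\mathcal F_N]\,I .$$
Jensen's inequality then gives $\mathbb E\log\det M_N\ge m\log r-m$.

2. Let $\lambda_k$ be the largest eigenvalue of $M_k^{-1}B_k$. By (8), $\lambda_0\le Cn/r$. Every eigenvalue $x$ of $M_k^{-1}M_{k+1}$ satisfies $|\log x|\le\frac1{10}+CD_k$. Hence
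$$\lambda_{k+1}\le e^{1/10+CD_k}\,\frac{1+\lambda_k}2 .$$
With $\Psi_k=\log\max(\lambda_k,2)$, this implies
$$\Psi_{k+1}\le\Psi_k+CD_k-\tfrac13\mathbf 1\{\lambda_k>4\}.$$
So $\lambda_k>4$ for at most $3\Psi_0+C\sum_kD_k$ indices.

The other condition, $M_{k+1}\preceq4B_{k+1}$, holds whenever $M_{k+1}\preceq2M_k$. It can therefore fail only if $D_k\ge1-\log2$. Now apply statement 1.

3. We use induction on $j$, the case $j=0$ being trivial. Since $\Sigma_{k+1}\preceq\Sigma_k/2$, monotonicity and (9) bound the left-hand side by
$$\Delta(Y_k,\Sigma_k;2^{1-j}\Sigma_{k+1})=\mathbb E\big[D_k+\Delta(Y_{k+1},\Sigma_{k+1};2^{1-j}\Sigma_{k+1})\mid\mathcal F_k\big].$$
The induction hypothesis applies to the last term.

4. We have $J_{k+1}(Y_{k+1}-y)=J_k(Y_k-y)+(J_{k+1}-J_k)^{1/2}G_k$ and $J_{k+1}\succeq2J_k$. Thus
$$\mathbb E[z_{k+1}\mid y,\mathcal F_k]\le z_k/2+m .$$
Since $z_0\le2n$, it follows that $\mathbb E[z_k\mid y]\le2n$. Markov's inequality finishes the proof. ∎

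**Proof of Theorem 4.1.** Let $T_k=100n4^k$, and fix $t\in[T_k,T_{k+1}]$. The number $\kappa(ty,t)$ depends on $y$ but not on the observations. By Lemma 4.3(4),
$$\mathbb E\big[\kappa(ty,t)^2;\,|y|\le\tfrac12\big]\le2\,\mathbb E\big[\kappa(ty,t)^2;\,|y|\le\tfrac12,\ z_k\le4n\big]. \tag{10}$$
If $k$ is bad, we use (4). If $k$ is good, we use Lemma 4.2 with $A=M_k$. In that case
$$\frac{\Sigma_k}{1600n}\preceq\Gamma\preceq\frac{\Sigma_k}{25n}. \tag{11}$$

Condition on $\mathcal F_k$, with $k$ good. On $\{z_k\le4n\}$, the density of $y$ is at most $C$ times that of $N(Y_k,(1-\frac1{2n})\Sigma_k)$. Under the latter law, with $w\sim\omega$ independent, $y+\Gamma^{1/2}w$ is Gaussian with mean $Y_k$ and covariance
$$V=\Big(1-\frac1{2n}\Big)\Sigma_k+\Big(1+\frac1n\Big)\Gamma .$$
By (11), $(1-\frac1{2n})\Sigma_k\preceq V\preceq\Sigma_k-\delta_l\Gamma$. Comparing determinants, we see that this Gaussian density is at most $C$ times that of $N(Y_k,\Sigma_k-\delta_l\Gamma)$.

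The $l$-th integral in Lemma 4.2, restricted to $\{z_k\le4n\}$, therefore has conditional expectation at most
$$C\Delta(Y_k,\Sigma_k;\delta_l\Gamma)\le C\Delta(Y_k,\Sigma_k;2^{-l-l_0}\Sigma_k),\qquad l_0=\lceil\log_2(6400n^2)\rceil .$$
By Lemma 4.3(3), the left-hand side of (10) is at most
$$n^C\Big[\mathbb P(k\text{ is bad})+\min(1,4^{-k}/r)+\sum_{l\ge0}2^{-l/2}\sum_{i<l+l_0}\mathbb ED_{k+i}\Big].$$
Integrate against $dt/t$ over $[T_k,T_{k+1}]$ and sum over $k$. By Lemma 4.3(1) and (2), the total is at most $n^C\log(2/r)$.

The interval $(0,T_0]$ contributes at most $n^C$, by (4) and $\sigma(\theta)\le|\theta|^2$. We have proved
$$\mathbb E\big[\mathcal E((y,1));\,|y|\le\tfrac12\big]\le n^C\log(2/r).$$

This estimate holds for every rotated copy of $K$. Averaging over rotations makes the direction of $(y,1)$ uniform for each fixed $y$. Since $\mathbb P(|y|\le1/2)\ge1/2$, the theorem follows. ∎

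**Corollary 4.4** *Under the assumptions of Theorem 4.1,*
$$\mathbb E\,\mathcal I(t_1,t_2)\le n^C\Big(\log\frac{2R}r\Big)^{1/4}\Big(\log\frac{t_2}{t_1}\Big)^{3/4}.$$
*For almost every $c$, we have $\mathcal I(1,T)=o((\log T)^{3/4})$ as $T\to\infty$.*

**Proof.** By (3) and Hölder's inequality,
$$\mathcal I(t_1,t_2)\le\Big(\int_{t_1}^\infty\kappa(tc)^2\frac{dt}t\Big)^{1/4}\Big(\log\frac{t_2}{t_1}\Big)^{3/4}.$$
Jensen's inequality gives the first statement. When $\mathcal E(c)<\infty$, the first factor tends to zero as $t_1\to\infty$, which gives the second. ∎

The energy also controls the iteration count in a neighborhood of fixed width. In our notation, the ideal algorithm of [17, Section 4.2] is as follows.

**[Algorithm with exact centering]**

1. (Predictor) At $x(t)$, put $x_L(t')=x(t)+(1-t/t')\,t\dot x(t)$. Let $t^+$ be the first $t'>t$ at which the Newton decrement of $\psi-t'\langle c,\cdot\rangle$ at $x_L(t')$ equals $\beta$. If there is none, this step reaches every accuracy and the algorithm stops.
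2. (Corrector) Move to $x(t^+)$, set $t:=t^+$, and repeat.

**Corollary 4.5** *Under the assumptions of Theorem 4.1, let $0<\beta\le1/4$ and $\ell=\log(t_2/t_1)\ge2$. The expected number of iterations needed to pass from $t_1$ to at least $t_2$ is at most*
$$1+\frac{4\ell}{\log\ell}+\frac{n^C}{\beta^2}\sqrt\ell\,\log\frac{2R}r .$$
*For almost every $c$, either the algorithm stops or the ratios $t^+/t$ tend to infinity.*

The proof is given in the appendix.

## 5 Planar Convex Bodies

We now show that Theorem 4.1 and Corollary 4.4 are sharp, apart from the dependence on $n$.

**Theorem 5.1** *Let $n=2$, and use the entropic barrier.*

1. *There is an $(r,R)$-smooth body such that, for almost every $c$,*
$$\liminf_{T\to\infty}\frac{(\log\log T)^{1/2}}{(\log T)^{3/4}}\,\mathcal I(1,T)>0,$$
*and $\int_1^\infty\kappa(tc)^p\,dt/t=\infty$ for every $0<p<2$.*
2. *For every $0<\gamma<1$, there is a strictly convex body with $C^{1,\gamma}$ boundary such that $\liminf_{T\to\infty}\mathcal I(1,T)/\log T>0$ for all but four directions $c$.*
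3. *For every $0<r\le1$, there is an $(r,C)$-smooth body with $\mathbb E\,\mathcal E(c)\ge C^{-1}\log(1/r)-C$.*

**[Construction]**

Fix a sufficiently large integer $q$. Let $b_1\ge b_2\ge\dots>0$ satisfy $b_j\le2b_{j+1}$, with $b_1$ sufficiently small. Put
$$\Pi_k(y)=\prod_{j=1}^k(1+b_j\cos q^jy),$$
and let $\Pi$ be the Riesz product, the weak limit of the measures $\Pi_k(y)dy$.

The product over $j>l$ has mean 1 and period $2\pi q^{-l-1}$. An interval of that length thus has $\Pi$-measure at least $(1-b_1)^l2\pi q^{-l-1}$. Hence every interval of length $h\le2$ has measure at least
$$h^{1+b_1}/(Cq). \tag{12}$$
The corresponding upper bound, with $(1+b_1)^l$, shows that $\Pi$ has no atoms.

For $\alpha\in[0,1]$, let $u$ be the even convex function with $u''=\alpha+\Pi$ and $u(1)=2u'(1)$. It is admissible. The arc
$$\{(u'(y),\,u(y)-yu'(y))\mid|y|\le1\}\subset\partial K_u$$
has endpoints $(\pm u'(1),u'(1))$, with outer normals $(\pm1,1)$. Its four rotations by multiples of $\pi/2$ therefore bound a convex body $K$, which lies in a ball of radius $C$.

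This body is strictly convex. By (12), its boundary is of class $C^{1,1/(1+b_1)}$. If $\alpha>0$, then $h_K-\alpha|\cdot|$ is convex, so $K$ is $(\alpha,C)$-smooth.

**Lemma 5.2** *Let $y_0<1$. There is an integer $k_0$, depending only on $y_0$ and $b_1$, with the following property. For $|y|\le y_0$ and $k\ge k_0$, put $A_k=\alpha+\Pi_{k-1}(y)$ and $\vartheta_k=\Pi_{k-1}(y)/A_k$. Then*
$$\kappa(ty,t)\ge\vartheta_kb_k/C-Cb_k^{7/6}\qquad\text{for } q^{2k}/A_k\le t\le4q^{2k}/A_k .$$

**Proof.** We use (7) with $A=A_k$. Let $\xi=q^k/\sqrt{tA_k}\in[1/2,1]$ and
$$\mu_l(w)=\Pi_l(y+\xi q^{-k}w)/\Pi_{k-1}(y).$$
Then $v''=1-\vartheta_k+\vartheta_k\mu$, where $\mu$ is the weak limit of $\mu_l(w)dw$. The constants in (13)–(15) below do not depend on $q$.

Summing a geometric series and using $\mu_{k-1}(0)=1$, we obtain, for $l\ge k-1$,
$$|(\log\mu_l)'|\le Cb_kq^{l-k},\qquad|\log\mu_l(w)|\le Cb_k\big(|w|/q+l-k+1\big). \tag{13}$$

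Next let $l\ge k$, and expand the product over $j>l$. The terms with largest index $j$ have frequencies in $w$ of modulus at least $q^{j-k}/4$. Their Fourier coefficients have absolute sum at most $b_k2^{j-l-1}$. This product therefore equals $1+\Theta'$ for a function $\Theta$ with $|\Theta|\le Cb_kq^{k-l-1}$. If $\chi$ is a Gaussian density or one of its derivatives, integration by parts gives
$$\Big|\int\chi\,d\mu-\int\chi\mu_l\,dw\Big|\le Cb_kq^{k-l-1}\int|(\chi\mu_l)'|\,dw. \tag{14}$$

*Bound on $a(v)$.* For $\delta\le1/8$, choose $l\ge k$ with $q^{k-l-1}<\sqrt\delta\le q^{k-l}$. By (13) and (14), $P_\delta\mu=\mu_l(1+O(b_k))$. Thus
$$|\log P_\delta\mu(w)|\le Cb_k\big(|w|+\log(1/\delta)\big).$$
By convexity, $D(1-\vartheta_k+\vartheta_kx,1)\le D(x,1)\le(\log x)^2e^{|\log x|}$. Since $b_1$ is small, we get
$$\int D((P_\delta v)'',1)\,d\omega\le Cb_k^2\delta^{-1/4}.$$
Hence $a(v)\le Cb_k^2$.

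*Bound on $\eta$.* For large $k$, the objectives involved are multiples of $(y',1)$ with $|y'|\le(1+y_0)/2$. By (12), both endpoints of the arc have optimality gap at least some $g_0=g_0(y_0)>0$ for such an objective. The sets $K$ and $K_u$ have the same points of gap less than $g_0$. Applying (1) and Markov's inequality to both sets gives $\eta\le C/(g_0t)$ for large $t$.

Since $t\ge q^{2k}2^{-k}$ and $b_k\ge b_12^{-k}$, we have $\eta^{3/2}\le b_k^2$ for $k\ge k_0$. We may therefore take $\varepsilon=Cb_k^2$ in Lemma 3.2.

*The linear term.* Use (14) with $l=k$ and (13) with $l=k-1$. For $f=(P_1v)''$, they give
$$\begin{aligned}
f'''(0)&=\vartheta_kb_k\big[e^{-\xi^2/2}\xi^3\sin(q^ky)+O(1/q)\big],\\
f''(0)+\tfrac12f''''(0)&=\vartheta_kb_k\big[-e^{-\xi^2/2}\xi^2(1-\xi^2/2)\cos(q^ky)+O(1/q)\big].
\end{aligned}\tag{15}$$
For large $q$, one of these has modulus at least $\vartheta_kb_k/C$. Lemma 3.2(2) completes the proof. ∎

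**Proof of Theorem 5.1.** By symmetry, it suffices to consider the directions $(y,1)$ with $|y|<1$. The intervals in Lemma 5.2 are disjoint. Each has measure $\log4$ with respect to $dt/t$, and the $k$-th lies below $e^{Ck}$.

1. Take $\alpha=1$ and $b_k=b\,(k+2)^{-1/2}/\log(k+2)$, with $b$ small. A lacunary trigonometric series with square summable coefficients converges almost everywhere [22, Chapter V]. Since $\sum b_k^2<\infty$, it follows that $\Pi_k(y)$ has a finite positive limit for almost every $y$.

   For such $y$, $\vartheta_k$ is bounded away from zero. Thus $\kappa$ is at least a positive multiple of $b_k$ on the $k$-th interval, for all large $k$. Finally, $\sum_{k\le N}b_k^{1/2}$ is of order $N^{3/4}/(\log N)^{1/2}$, and $\sum b_k^p=\infty$ for $p<2$.

2. Take $\alpha=0$ and $b_k=b$, with $b$ small and $1/(1+b)\ge\gamma$. Then $\vartheta_k=1$, and $\kappa\ge b/C$ on all but finitely many of the intervals.

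3. Take $\alpha=r$ and $b_k=b$, a small absolute constant. We have $\vartheta_k\ge1/2$ as long as $(1-b)^k\ge r$. For $|y|\le1/2$, each such $k\ge k_0$ contributes at least $b^2/C$ to the energy. ∎

## 6 Concluding discussion

For the entropic barrier of a smooth convex body, a bound of the type proved in [17] for linear programs holds after two changes: the curvature is squared, and the objective is averaged. The exponent $3/4$ then comes from Hölder's inequality, and Theorem 5.1 shows that no smaller exponent is possible.

Three issues remain. First, we have not optimized the power of $n$. For this reason, our estimates improve on the general bound $O(\sqrt n\log(t_2/t_1))$ only at high accuracy. They also count iterations and do not include the cost of evaluating the barrier.

Second, Lemma 3.1 is specific to the entropic barrier. We do not know whether the universal and canonical barriers satisfy Theorem 4.1 with polynomial dependence on $n$.

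Third, the role of divergence in the curvature theory was raised as a question in [17]. Here the log-determinant divergence is what allows the contributions of different scales to be summed. It would be interesting to derive the bound for linear programs from a similar identity.

## 7 Appendix A: Proof of Corollary 4.5

We first compare local norms along the trajectory:
$$\|h\|_{x(t')}\le7n\,(t'/\tau)\,\|h\|_{x(\tau)}\qquad(\tau\le t'). \tag{16}$$
Let $\|h\|_{x(\tau)}<1$, so that $z=x(\tau)\pm h$ lies in the interior of $K$. We use the standard inequalities $\langle\nabla\psi(x),z-x\rangle\le n$ and $|\langle\nabla\psi(x),h\rangle|\le\sqrt n\|h\|_x$ [15]. They give
$$t'\langle c,x(t')-z\rangle\le2nt'/\tau .$$

Suppose that $\rho=\|z-x(t')\|_{x(t')}>1$, and put $d=(z-x(t'))/\rho$. Self-concordance gives $\langle\nabla\psi(x(t')+d)-t'c,\,d\rangle\ge1/2$. Therefore
$$n\ge(\rho-1)\langle\nabla\psi(x(t')+d),d\rangle\ge\frac{\rho-1}2-\frac{2nt'}\tau .$$
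So $\rho\le7nt'/\tau$ for both signs, and (16) follows from the triangle inequality.

Taylor's formula gives
$$t'\big(x(t')-x_L(t')\big)=\int_t^{t'}(t'-\tau)\,(\tau x(\tau))''\,d\tau .$$
If $t'\le\lambda t$, then (2), (16) and the Cauchy–Schwarz inequality yield
$$\|x(t')-x_L(t')\|_{x(t')}\le7n\int_t^{t'}\frac{t'}\tau\,\kappa(\tau c)\frac{d\tau}\tau\le5n\lambda\Big(\int_t^{t'}\kappa(\tau c)^2\frac{d\tau}\tau\Big)^{1/2}.$$

A point at local distance $\zeta\le\beta/2$ from the minimizer has Newton decrement at most $\zeta/(1-\zeta)^2<\beta$. Hence every step with $t^+\le\lambda t$ has energy at least $\beta^2/(100n^2\lambda^2)$ on $[t,t^+]$. These intervals do not overlap, so there are at most $100n^2\lambda^2\mathcal E(c)/\beta^2$ such steps. Since $\mathcal E(c)<\infty$ almost surely and $\lambda$ is arbitrary, the second statement follows.

At most $1+\ell/\log\lambda$ other steps are needed to pass from $t_1$ to $t_2$. Taking $\lambda=\ell^{1/4}$ and applying Theorem 4.1 proves the first statement. ∎
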